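# Sharp Regret Constants for Many-Armed Stochastic Linear Contextual Bandits in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Zhang (2022) proved an $\Omega(\sqrt{dT\log K})$ regret bound for $K$-armed linear bandits with i.i.d. contexts by reducing regret to estimation error under normal contexts. We determine how far this bound can be raised. With unit normal noise, and with contexts and parameter in the unit ball, the minimax regret is $(1+o(1))\sqrt{2dT\log K}$ when $K\to\infty$, $d/\log K\to\infty$ and $T\ge d^2$. The hard instance is a random code that no adaptive algorithm can distinguish from a normal prior. The matching algorithm does not know the context distribution, and its regret is $O(\sqrt{dT\log K})$ for all $d,K,T$. We also sharpen the reduction itself. For independent normal arms and any bounded parameter set, minimax regret equals an explicit multiple of a non-adaptive estimation risk, up to a factor $1\pm\varepsilon$ and an additive error that we bound. In the regime above, with $T/d^2\to\infty$, independent normal arms therefore produce only about $49.4\%$ of the worst-case regret.

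## 1. Introduction

In a stochastic linear contextual bandit, a learner repeatedly chooses among $K$ random vectors in $\mathbb R^d$ and receives a noisy linear reward. He et al. (2022) showed that, under normal contexts, an algorithm with small regret yields an accurate estimator of the parameter. They deduced a lower bound of order $\sqrt{dT\log K}$ over $T$ periods, and they proposed normal contexts as hard instances against which to design algorithms. Their argument loses unspecified constants, so it leaves two questions open. How much of the regret under normal contexts is explained by estimation? And how much harder can other contexts be?

We answer both questions to first order. Our main result is that, for contexts and parameter in the unit ball and unit normal noise, the minimax regret is $(1+o(1))\sqrt{2dT\log K}$ in the regime
$$K\to\infty,\qquad d/\log K\to\infty,\qquad T\ge d^2. \tag{R}$$
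In our hard instance, every algorithm collects a vanishing fraction of the optimal reward until the horizon is almost over. A bound based on Fano's inequality would allow the learner to improve steadily, and would lose a constant factor. We instead show that the whole history is nearly distributed as it would be under a prior with no good arm.

Our second result makes the reduction asymptotically lossless for independent normal arms, whenever the estimation risk dominates an explicit additive error. The estimation problem that appears has no arms and no adaptivity. Evaluating it on the unit ball, under (R) with $T/d^2\to\infty$, gives regret $(0.4939\ldots+o(1))\sqrt{2dT\log K}$. Thus the worst case is more than twice as hard as independent normal arms.

### 1.1. Related Work

**Adversarial Contexts.** For contexts fixed in advance, Auer (2002) and Chu et al. (2011) obtained regret $\tilde O(\sqrt{dT})$. Li et al. (2019) proved a lower bound of order $\sqrt{dT\log K\log(T/d)}$ and matched it up to iterated logarithms for long horizons. Adaptively chosen contexts are polynomially harder (Jin, 2026).

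**Stochastic Contexts.** The best lower bound we know is that of He et al. (2022). The upper bounds we know for an unknown distribution carry extra logarithmic or polynomial factors (Ruan et al., 2021; Zhang et al., 2021; Hanna et al., 2023; Liu et al., 2023). Hanna et al. note that it is unknown whether the extra $\sqrt{\log T}$ is necessary with stochastic contexts. Theorem 3.4 shows that the $K$-armed bound of Li et al. does not extend to them.

**Fixed Arms.** Bubeck et al. (2012) obtained $O(\sqrt{dT\log K})$. Russo & Van Roy (2016) bounded the Bayesian regret of Thompson sampling by $\sqrt{dT\log K/2}$ for rewards in $[0,1]$. After rescaling the noise, this is the constant that we prove unimprovable. A comparison of bandit likelihoods with a normal mixture also appears in arXiv:2612.09742, in an order-level lower bound with $e^{\Theta(d)}$ arms.

**Normal Contexts.** Singhvi et al. (2026) computed the first-order Bayes regret in high dimension for fixed $K$ and an isotropic normal prior. They obtained a minimax lower bound over a ball, but no matching upper bound at each fixed parameter. Theorem 4.1 is two-sided and covers arbitrary bounded parameter sets. The lower half of Proposition 4.2 is a normal-prior calculation of the same kind as theirs.

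**Techniques.** Our lower bound adapts soft covering (Wyner, 1975; Han & Verdú, 1993) to an adaptive observer who knows the code. It is related to all-or-nothing transitions in estimation (Niles-Weed & Zadik, 2020). Our algorithm combines per-context exponential weights, analyzed through an independent context (Neu & Olkhovskaya, 2020), with least squares that includes the query point (Vovk, 2001; Forster & Warmuth, 2002). The averaging over side information in Theorem 4.1 is in the spirit of Montanari (2008).

### 1.2. Comparison

| Model | Earlier upper bound | Earlier lower bound | Our result |
|---|---|---|---|
| Unknown context distribution | $\sqrt{dT\log K}$ times logarithms | $\Omega(\sqrt{dT\log K})$ | $O(\sqrt{dT\log K})$ always; $\sim\sqrt{2dT\log K}$ under (R) |
| Worst fixed set of arms | $O(\sqrt{dT\log K})$ | orders only | $\sim\sqrt{2dT\log K}$ under (R) if $\log d=o(\log K)$ |
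| Independent normal arms, bounded parameter set | $O$(error of the estimator used), $K=2$ | $\Omega$(estimation risk), $K=2$ | exact multiplier, with additive error (Theorem 4.1) |

Table 1. Comparison with earlier bounds.

## 2. Formulation

In period $t$, a context $X_t=(x_{t1},\dots,x_{tK})$ with $K\ge2$ is drawn independently from a distribution $F$. The algorithm picks an arm $a_t$ using $X_t$ and the history $\mathcal H_t$, which includes its random seed. Write $x_t=x_{ta_t}$. The algorithm observes $y_t=x_t^\top\theta+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. The horizon is known. The minimax regret is
$$R_{[T]}(\Theta,\mathcal F)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta,\,F\in\mathcal F}\ \sum_{t=1}^TE\Big[\max_a x_{ta}^\top\theta-x_t^\top\theta\Big].$$

Let $\mathbb B$ be the Euclidean unit ball and $\mathcal F_K$ the set of all distributions on $\mathbb B^K$. The *basic model* is $(\mathbb B,\mathcal F_K)$. Logarithms are natural, $\|x\|_A^2=x^\top Ax$, and $A^+$ is the pseudoinverse. We write $C$ for an absolute constant and $C_\varepsilon$ for a constant that depends only on $\varepsilon$.

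## 3. A Sharp Lower Bound

Section 3.1 builds a hard problem with fixed arms, for a restricted range of dimensions. Section 3.2 uses random contexts to remove the upper restriction on the dimension. Section 3.3 gives the matching algorithm.

### 3.1. When the Arms are Fixed

Fix $\varepsilon\in(0,1)$. Consider a dimension $d_0$, a horizon $N$ and a scale $\sigma$ with
$$K\to\infty,\qquad \frac{d_0}{\log K}\to\infty,\qquad \log d_0=o(\log K),\qquad \sigma^2N=2(1-\varepsilon)\log K. \tag{1}$$
Let $\gamma=\mathcal N(0,I_{d_0})$. For a distribution $\nu$ on $\mathbb R^{d_0}$, let $P_\nu$ be the law of the $N$-period history when $\theta=\sigma g$ and $g\sim\nu$.

**Lemma 3.1.** *Under (1), there are $g_1,\dots,g_K\in\mathbb R^{d_0}$ with $\max_j\big|\|g_j\|/\sqrt{d_0}-1\big|\to0$ whose uniform distribution $\nu$ satisfies $\mathrm{TV}(P_\nu,P_\gamma)\to0$. The convergence is uniform over all adaptive algorithms that pull vectors of norm at most one, including algorithms that know $g_1,\dots,g_K$.*

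Take the arms $v_j=g_j/\|g_j\|$. Under $\nu$, one arm has mean about $\sigma\sqrt{d_0}$. Under $\gamma$, all means are of the smaller order $\sigma\sqrt{\log K}$. An algorithm that earned much under $\nu$ could therefore distinguish the two priors by summing its rewards.

**Proposition 3.2.** *Under (1), with arms $v_1,\dots,v_K$ and $\theta$ uniform on $\{\sigma g_j\}$, every algorithm has expected regret at least $(1-o(1))\sqrt{2(1-\varepsilon)d_0N\log K}$ over $N$ periods.*

### 3.2. When the Contexts are Random

Split the coordinates into blocks of size $d_0$. Each context selects a block uniformly at random and offers a copy of $v_1,\dots,v_K$ in that block.

**Theorem 3.3.** *Under (R), there are finitely supported $F\in\mathcal F_K$ with*
$$R_{[T]}(\mathbb B,\{F\})\ge(1-o(1))\sqrt{2dT\log K}.$$
*If also $\log d=o(\log K)$, then $F$ can be taken to be a point mass.*

### 3.3. A Matching Upper Bound

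Suppose $T\ge d$. For $\eta\in(0,1/2]$, set
$$n=\Big\lceil\eta\sqrt{\tfrac{dT}{2\log K}}\Big\rceil,\qquad \rho=\eta^2,\qquad \lambda=2\log\frac{2KT}{d},\qquad w=\frac{\rho}{4\sqrt\lambda}.$$
The algorithm runs in batches of $n$ periods. It maintains $V=\lambda I+\sum x_tx_t^\top$ and $\hat\theta=V^{-1}\sum x_ty_t$, where both sums run over past *exploration* periods only. Let $V_b$ and $\hat\theta_b$ be their values at the start of batch $b$. A context $X$ is *covered in batch $b$* if $\max_a\|x_a\|_{V_b^{-1}}\le w$. Batch $b$ proceeds as follows.

1. If $X_t$ is not covered, then $t$ is an exploration period. Pull an arm maximizing $\|x_{ta}\|_{V^{-1}}$ for the current $V$, breaking ties by index. Update $V$ and $\hat\theta$, and put $z_t=0$.

2. If $X_t$ is covered, draw $a_t$ from $\pi_b(\cdot\mid X_t)$ and put $z_t=x_t$. Here
$$\pi_b(a\mid X)\ \propto\ \exp\Big(\eta\sum_{b'<b:\ X\text{ covered in }b'}s_{b'}(x_a)\Big).$$

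3. At the end of the batch, let $G_b=\sum_{t\in b}z_tz_t^\top$ and $u_b(x)=x^\top\hat\theta_b+\rho/2$. Define the score
$$s_b(x)=x^\top(G_b+xx^\top)^+\Big(\sum_{t\in b}z_ty_t+x\,u_b(x)\Big).$$

The score is the least-squares prediction at $x$ after adding one optimistic observation at $x$. Both its bias and its variance are controlled by the leverage of $x$. Exchangeability bounds the average leverage by $d/(n+1)$ for every $F$. The algorithm takes time polynomial in $d$, $K$ and $T$.

**Theorem 3.4.** *For $\varepsilon\in(0,1]$ and $T\ge d$, the algorithm with $\eta=\varepsilon/C$ has regret at most*
$$(1+\varepsilon)\sqrt{2dT\log K}+C\varepsilon^{-8}\,d\log(2KT/d)$$
*on every instance of the basic model. In particular, $R_{[T]}(\mathbb B,\mathcal F_K)\le C\sqrt{dT\log K}$ for all $d,K,T$.*

Under (R), we have $d\log(2KT/d)=o(\sqrt{dT\log K})$. Theorems 3.3 and 3.4 therefore give the main result.

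**Corollary 3.5.** *Under (R), $R_{[T]}(\mathbb B,\mathcal F_K)=(1+o(1))\sqrt{2dT\log K}$.*

## 4. The Reduction for Independent Normal Arms

### 4.1. Bounded Parameter Sets

Let $F_\Sigma$ be the distribution under which the $K$ arms are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. A change of coordinates turns $(\Theta,F_\Sigma)$ into $(\Sigma^{1/2}\Theta,F_I)$, so we treat $F_I$. Let $m_K$ be the expected maximum of $K$ independent standard normal variables.

In the estimation problem, one observes $Y_s=s\theta+\beta_s$, where $\beta$ is a standard Brownian motion in $\mathbb R^d$. Define
$$W_T(\Theta)=\inf_{\hat u}\ \sup_{\theta\in\Theta}\int_0^TE\big[\|\theta\|-\theta^\top\hat u(s,Y_s)\big]\,ds,$$
where $\hat u$ ranges over measurable maps into $\mathbb B$. For a unit vector $\hat u$, the loss equals $\frac12\|\theta\|\cdot\big\|\theta/\|\theta\|-\hat u\big\|^2$. This is half the loss used by He et al. (2022).

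**Theorem 4.1.** *Let $\Theta\subseteq r\mathbb B$ be nonempty, $T\ge2$ and $\varepsilon\in(0,1)$. Then*
$$\left|\frac{R_{[T]}(\Theta,\{F_I\})}{m_K}-W_T(\Theta)\right|\le\varepsilon W_T(\Theta)+C_\varepsilon\Big(\sqrt{T\log K}+r\big(d+\log(KT)\big)\log(dT)\Big).$$

No convexity or symmetry of $\Theta$ is needed. The reason is that choosing one of $K$ normal vectors adds only $O(\log K)$ total variance beyond a nearly isotropic design. We show that this excess is worth little more than a slightly longer non-adaptive observation, whatever the prior. The last error term grows with $rd$, so the theorem is meant for long horizons.

### 4.2. The Unit Ball

Under $F_{I/d}$ the arms have norm close to one, so this case is comparable with the basic model. Put
$$c_*=\max_{x>0}\Big(\frac{x}{\sinh x}-e^{-x}\Big)=0.4939\ldots$$

**Proposition 4.2.** *If $d/\log K\to\infty$ and $T/d^2\to\infty$, with $K$ fixed or growing, then*
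$$R_{[T]}(\mathbb B,\{F_{I/d}\})=(c_*+o(1))\,m_K\sqrt{dT}.$$

When $K\to\infty$, we have $m_K\sim\sqrt{2\log K}$. The ratio of this regret to the one in Corollary 3.5 then tends to $c_*$.

## 5. Conclusion

Under (R), the lower bound of He et al. (2022) for the basic model can be raised to $\sqrt{2dT\log K}$ and no further. For independent normal arms, their reduction holds with the exact multiplier $m_K$, up to the error in Theorem 4.1. These arms nevertheless fall short of the worst case by a factor of about two.

We have not determined the worst-case constant when $K$ is fixed or when $\log K$ is proportional to $d$. Theorem 4.1 does not cover correlated arms or privacy constraints.

## A. Appendix

### A.1. The Lower Bound

For an $N$-period history $H$, let $G=\sum_tx_tx_t^\top$. Up to a factor free of $g$, the likelihood of $\theta=\sigma g$ is
$$\exp\Big(\sigma g^\top\sum_tx_ty_t-\frac{\sigma^2}{2}g^\top Gg\Big).$$
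Let $\ell_H(g)$ be this function normalized so that $\int\ell_H\,d\gamma=1$. Then $\ell_H$ is the posterior density with respect to the prior $\gamma$, and $dP_\nu/dP_\gamma=\int\ell_H\,d\nu$.

We first bound $\ell_H$ at the true parameter, with no dependence on the dimension.

**Lemma A.1.** *Let $g\sim\gamma$ and $S=\sigma^2N\ge4$. For every adaptive algorithm with $\|x_t\|\le1$ and every $u>0$,*
$$P\big(\log\ell_H(g)>S/2+(1+u)\sqrt S\big)\le e^{-u/2}+6/u^2.$$

*Proof.* Given $H$, we have $g\sim\mathcal N(\mu,A^{-1})$, where $A=I+\sigma^2G$ and $\mu$ is the posterior mean. Put $z=A^{1/2}(g-\mu)$ and $Q=I-A^{-1}$. Then $0\preceq Q\preceq I$, and both $\operatorname{tr}Q$ and $\log\det A$ are at most $\sigma^2\operatorname{tr}G\le S$. Moreover,
$$2\log\ell_H(g)=\log\det A+\|g\|^2-\|z\|^2=\log\det A+Z_1+Z_2,$$
where
$$Z_1=\|\mu\|^2-\operatorname{tr}Q,\qquad Z_2=2\mu^\top A^{-1/2}z-(z^\top Qz-\operatorname{tr}Q).$$

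Given $H$, the variable $Z_2$ has mean zero and variance $4\mu^\top A^{-1}\mu+2\operatorname{tr}Q^2$. The identity $E\|g\|^2=d_0$ gives $E\|\mu\|^2=E\operatorname{tr}Q\le S$. Hence $EZ_2^2\le6S$, and $P(Z_2>u\sqrt S)\le6/u^2$.

For $Z_1$, take $\alpha=S^{-1/2}\le1/2$. Integrating first over the posterior gives
$$\begin{aligned}1&=(1-\alpha)^{d_0/2}Ee^{\alpha\|g\|^2/2}\\&=E\Big[\det\Big(I+\frac{\alpha Q}{1-\alpha}\Big)^{-1/2}\exp\Big(\frac\alpha2\mu^\top(I-\alpha A^{-1})^{-1}\mu\Big)\Big]\\&\ge E\exp\Big(\frac\alpha2\Big(\|\mu\|^2-\frac{\operatorname{tr}Q}{1-\alpha}\Big)\Big)\ \ge\ E\exp\Big(\frac\alpha2\big(Z_1-2\sqrt S\big)\Big).\end{aligned}$$
Markov's inequality yields $P(Z_1>(2+u)\sqrt S)\le e^{-u/2}$. A union bound finishes the proof. □

The algorithm may depend on the code, so we cannot fix the algorithm and then average over codes. Instead we use the fact that every possible likelihood has quadratic level sets. A single code can be chosen to work for all of these sets.

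*Proof of Lemma 3.1.* We use the relative deviation inequality of Vapnik and Chervonenkis (Anthony & Shawe-Taylor, 1993). If $\nu$ is the empirical measure of $K$ independent samples from $\gamma$, and $\mathcal E$ has VC dimension at most $p$, then
$$P\Big(\exists\,\mathsf E\in\mathcal E:\ \gamma(\mathsf E)-\nu(\mathsf E)>\tau\sqrt{\gamma(\mathsf E)}\Big)\le4(2K+1)^pe^{-K\tau^2/4}.$$

Let $\mathcal E$ consist of the sets $\{f>0\}$, where $f$ is a polynomial of degree at most two. Then we may take $p=\binom{d_0+2}{2}$. Choose $\tau$ so that the right side equals $1/4$. By (1), $\tau^2=K^{-1+o(1)}$.

By Gaussian concentration, with probability at least $1-2/K$ all samples satisfy $\big|\|g_j\|-\sqrt{d_0}\big|\le1+2\sqrt{\log K}=o(\sqrt{d_0})$. Fix a sample with this property for which the deviation event fails. The arithmetic-geometric mean inequality gives
$$\nu(\mathsf E)\ge\Big(1-\frac1{\log K}\Big)\gamma(\mathsf E)-\tau^2\log K\qquad\text{for all }\mathsf E\in\mathcal E.$$

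Let $U=K^{1-\varepsilon/2}$. For every history $H$ and every $v>0$, the set $\{\ell_H>v\}$ lies in $\mathcal E$. Therefore
$$\begin{aligned}\int\ell_H\,d\nu&\ge\int_0^U\nu(\ell_H>v)\,dv\\&\ge\Big(1-\frac1{\log K}\Big)\int\min(\ell_H,U)\,d\gamma-U\tau^2\log K\\&\ge1-\frac1{\log K}-\int_{\ell_H>U}\ell_H\,d\gamma-U\tau^2\log K.\end{aligned}$$
Since $\mathrm{TV}(P_\nu,P_\gamma)=E_{P_\gamma}\big(1-\int\ell_H\,d\nu\big)_+$, we obtain
$$\mathrm{TV}(P_\nu,P_\gamma)\le\frac1{\log K}+K^{-\varepsilon/2+o(1)}+P(\ell_H(g)>U),$$
where the last probability is under the normal prior. Here $\log U=S/2+(\varepsilon/2)\log K$ and $\sqrt S\le\sqrt{2\log K}$. By Lemma A.1, this probability tends to zero uniformly over algorithms. □

*Proof of Proposition 3.2.* Put $\Delta=\sigma\sqrt{d_0}$. All estimates below are uniform over algorithms. Under either prior, $\sum_t\xi_t=O_P(\sqrt N)=o_P(N\Delta)$, because $N\Delta^2\to\infty$. Under $\gamma$,
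$$\Big|\sum_tx_t^\top\theta\Big|\le N\sigma\max_j|v_j^\top g|=O_P\big(N\sigma\sqrt{\log K}\big)=o_P(N\Delta).$$
Hence $\sum_ty_t=o_P(N\Delta)$ under $P_\gamma$. This sum is a function of the history, so Lemma 3.1 gives the same conclusion under $P_\nu$. Subtracting the noise shows that $\sum_tx_t^\top\theta=o_P(N\Delta)$ under $\nu$.

When $\theta=\sigma g_j$, arm $v_j$ has mean $\sigma\|g_j\|\ge(1-o(1))\Delta$. The regret is thus at least $(1-o(1))N\Delta$ with probability $1-o(1)$, and it is always nonnegative. Finally, $N\Delta=\sqrt{2(1-\varepsilon)d_0N\log K}$. □

*Proof of Theorem 3.3.* Take $d_0=d$ if $d\le\log^3K$, and $d_0=\lceil\log^2K\rceil$ otherwise. For the last assertion of the theorem, always take $d_0=d$. The number of blocks $q=\lfloor d/d_0\rfloor$ satisfies $qd_0\sim d$.

Fix $\varepsilon\in(0,1)$, let $N=\lfloor(1-\varepsilon)T/q\rfloor$, and define $\sigma$ by (1). Note that $T/q\ge dd_0\to\infty$. Draw the $q$ blocks of $\theta$ independently and uniformly from $\{\sigma g_j\}$, and set any remaining coordinates to zero. Then
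$$\|\theta\|^2\le(1+o(1))\,q\sigma^2d_0\le(2+o(1))\frac{d^2\log K}{Td_0}\to0,$$
so the prior is eventually supported in $\mathbb B$.

Fix a block. Condition on the sequence of selected blocks and on the parameters of all other blocks. The rewards from the other blocks can then be treated as internal randomness, so on the fixed block the algorithm faces the problem of Proposition 3.2. By Chebyshev's inequality, this block is selected at least $N$ times with probability $1-o(1)$.

Count only the first $N$ visits to each block. The Bayes regret is at least
$$(1-o(1))\,q\sqrt{2(1-\varepsilon)d_0N\log K}=(1-\varepsilon-o(1))\sqrt{2dT\log K}.$$
Letting $\varepsilon$ tend to zero slowly completes the proof. □

### A.2. The Upper Bound

We track the weight of the best arm in an independent context. On average over that context, the noise in each batch costs about $\eta^2d/(2n)$.

*Proof of Theorem 3.4.* Extend the run to $J=\lceil T/n\rceil$ full batches, which can only increase the regret. Note that $nJ\le3T$.

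Let $X=(x_a)_a\sim F$ be independent of the run. Let $a^*$ be its best arm and $\Delta_a\in[0,2]$ its gaps. Write $\pi_b(a)=\pi_b(a\mid X)$ and $r_b=\sum_a\pi_b(a)\Delta_a$. Let $c_b$ indicate that $X$ is covered in batch $b$. The total regret is at most
$$n\sum_bE[c_br_b]+2n\sum_bP(c_b=0). \tag{2}$$

**Uncovered contexts.** Call period $t$ *wide* if $\max_a\|x_{ta}\|_{V^{-1}}>w$ for the current $V$. For $t$ in batch $b$, this matrix satisfies $V_b\preceq V\preceq V_{b+1}$. So a wide period is an exploration period, and $P(t\text{ is wide})\ge P(c_{b+1}=0)$.

Suppose there are $N'$ wide periods. Consider the matrix $\lambda I+\sum x_tx_t^\top$ formed from these periods alone. It is dominated by $V$, so each wide period multiplies its determinant by at least $1+w^2$. Therefore
$$\frac{N'w^2}{2}\le d\log\Big(1+\frac{N'}{d\lambda}\Big)\le\sqrt{\frac{dN'}{\lambda}}.$$
This gives $N'\le4d/(\lambda w^4)=1024\,d\lambda\eta^{-8}$, and hence
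$$n\sum_bP(c_b=0)\le n+1024\,d\lambda\eta^{-8}. \tag{3}$$

**The optimistic observations.** Put $e_a=u_b(x_a)-x_a^\top\theta$ and $\omega_b=\max_a\operatorname{dist}(e_a,[0,\rho])$. The exploration periods and their arms are determined by the contexts alone. Condition on all contexts, including $X$, and suppose $c_b=1$. Then $x_a^\top(\hat\theta_b-\theta)$ is normal with variance at most $w^2$. Its mean has absolute value
$$\lambda|x_a^\top V_b^{-1}\theta|\le\sqrt\lambda\,w=\rho/4.$$
A standard normal $\xi$ satisfies $E(|\xi|-\sqrt\lambda)_+\le e^{-\lambda/2}$. Summing over arms gives
$$E[c_b\omega_b]\le Kwe^{-\lambda/2}\le d/T. \tag{4}$$

**The scores.** Let $h_a=x_a^\top(G_b+x_ax_a^\top)^+x_a\in[0,1]$. Since $x_a$ lies in the range of $G_b+x_ax_a^\top$,
$$s_b(x_a)=x_a^\top\theta+h_ae_a+\zeta_a,\qquad \zeta_a=x_a^\top(G_b+x_ax_a^\top)^+\sum_{t\in b}z_t\xi_t.$$
Let $\mathcal G_b$ be generated by $X$, the history before batch $b$, and the contexts and actions in batch $b$. These actions do not depend on the noise in batch $b$. Given $\mathcal G_b$, we therefore have $\zeta_a\sim\mathcal N(0,h_a-h_a^2)$.

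Now draw $a\sim\pi_b$. Given the history before batch $b$, the $n$ vectors $z_t$ and the vector $c_bx_a$ are i.i.d. Their $n+1$ leverages sum to the rank of their Gram matrix. By symmetry,
$$E\Big[c_b\sum_a\pi_b(a)h_a\Big]\le\frac d{n+1}. \tag{5}$$

**The potential.** Let $\Phi_b=-\log\pi_b(a^*)$. It starts at $\log K$, is nonnegative, and does not change when $c_b=0$. When $c_b=1$,
$$\begin{aligned}\Phi_{b+1}-\Phi_b&=\log\sum_a\pi_b(a)e^{\eta(s_b(x_a)-s_b(x_{a^*}))}\\&\le2\eta\omega_b-\eta\zeta_{a^*}+\log\sum_a\pi_b(a)e^{\eta(-\Delta_a+\rho h_a+\zeta_a)}.\end{aligned}$$
Put $\kappa=\eta\rho+\eta^2/2$. By Jensen's inequality and $\log v\le v-1$,
$$\begin{aligned}E[\Phi_{b+1}-\Phi_b\mid\mathcal G_b]&\le2\eta\omega_b+\sum_a\pi_b(a)\big(e^{-\eta\Delta_a+\kappa h_a}-1\big)\\&\le2\eta\omega_b-\eta(1-\eta)r_b+(e^\kappa-1)\sum_a\pi_b(a)h_a.\end{aligned}$$
The last step uses three elementary facts:

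- $e^{-v+v'}-1\le(e^{-v}-1)+(e^{v'}-1)$ for $v,v'\ge0$;
- $1-e^{-v}\ge(1-\eta)v$ for $0\le v\le2\eta$;
- $e^{\kappa h}-1\le(e^\kappa-1)h$ for $0\le h\le1$.

Sum over $b$ and apply (4) and (5). This gives
$$(1-\eta)\,n\sum_bE[c_br_b]\le\frac{n\log K}{\eta}+\frac{e^\kappa-1}{\eta}Jd+6d.$$
We have $(e^\kappa-1)/\eta\le(1+C\eta)\eta/2$ and $J\le T/n+1$. By the choice of $n$, the right side is at most
$$(1+C\eta)\sqrt{2dT\log K}+\eta^{-1}\log K+Cd.$$
Also $n\le1+C\eta\sqrt{dT\log K}$. Combining these bounds with (2) and (3) proves the first assertion.

For the second assertion, take $\varepsilon=1$. If $T\ge d\max(1,\log K)$, then $d\log(2KT/d)\le C\sqrt{dT\log K}$. Otherwise the trivial bound $2T$ suffices. □

### A.3. Independent Normal Arms

Throughout this part, $\varepsilon\le1/2$. We rescale it at the end.

**Lemma A.2.** *Suppose that $x_t$ is selected in any adapted way from $K$ fresh independent $\mathcal N(0,I_d)$ vectors. Let $M_t$ be the conditional expectation of $x_tx_t^\top$ given the past, and let $G_t=\sum_{i\le t}x_ix_i^\top$.*

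*(a) The positive part $D_t$ of $M_t-(1+\varepsilon)I$ has trace at most $b_0:=4\varepsilon^{-1}\log K$.*

*(b) There is $n_0\le C_\varepsilon(d+\log(KT))\log(dT)$ such that, with probability at least $1-3/T$, for all $t\le T$,*
$$\Big(1-\frac\varepsilon2\Big)\sum_{i\le t}\Big(M_i-\frac\varepsilon2I\Big)-n_0I\ \preceq\ G_t\ \preceq\ (1+\varepsilon)\sum_{i\le t}M_i+n_0I.$$

*Proof.* (a) Condition on the past. Let $\Pi$ project onto the range of $D_t$, which has dimension $k$. For $0<\alpha<1/2$, the chi-square moment generating function gives
$$\operatorname{tr}(\Pi M_t)\le E\max_a\|\Pi x_{ta}\|^2\le\frac1\alpha\log\big(K(1-2\alpha)^{-k/2}\big)\le\frac{\log K}\alpha+\frac k{1-2\alpha}.$$
Choose $\alpha=\varepsilon/(2+2\varepsilon)$ and subtract $(1+\varepsilon)k$.

(b) Let $\Lambda=8\log(16\cdot2^{d/2}KT^2/\varepsilon)$. For $g\sim\mathcal N(0,I_d)$,
$$K\,E\big[\|g\|^21\{\|g\|^2>\Lambda\}\big]\le8Ke^{-\Lambda/8}Ee^{\|g\|^2/4}=\frac{\varepsilon}{2T^2}.$$
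Put $A_i=x_ix_i^\top1\{\|x_i\|^2\le\Lambda\}$, and let $\bar A_i$ be its conditional mean. Then $M_i-\frac\varepsilon2I\preceq\bar A_i\preceq M_i$. With probability at least $1-1/T$, no vector is truncated.

For real $\alpha$, convexity gives $\log E[e^{\alpha A_i/\Lambda}\mid\text{past}]\preceq(e^\alpha-1)\bar A_i/\Lambda$. By Lieb's concavity theorem, as applied by Tropp (2011), the process
$$\operatorname{tr}\exp\Big(\Lambda^{-1}\sum_{i\le t}\big(\alpha A_i-(e^\alpha-1)\bar A_i\big)\Big)$$
is then a supermartingale starting at $d$. It ever exceeds $dT$ with probability at most $1/T$. Apply this with $\alpha=\pm\varepsilon$, and set $n_0=\Lambda\log(dT)/\varepsilon$. The claim follows from $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ and $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon/2)$. □

Both halves of Theorem 4.1 use the following device. For $S\succeq0$, call a vector with law $\mathcal N(S\theta,S)$ an *observation of precision $S$*. Thus $Y_s$ has precision $sI$, and $x_ty_t$ has precision $x_tx_t^\top$.

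The sum of independent observations of precisions $S_1$ and $S_2$ has precision $S_1+S_2$, and it is sufficient for the pair. Hence the conditional law of the pair given the sum does not involve $\theta$. Sampling from this law *splits* an observation of precision $S_1+S_2$ into independent observations of precisions $S_1$ and $S_2$.

We can therefore keep a *store*, add fresh observations to it, and split pieces off it. Suppose that every precision is chosen using only earlier split-off pieces and external randomness. Then, by induction, the store conditioned on these quantities is always an observation of its current precision.

*Proof of Theorem 4.1.* For any algorithm, let $\mu_t=E[x_t\mid\mathcal H_t]$. This is a function of the history that does not involve $\theta$. It satisfies $\|\mu_t\|\le m_K$, because $v^\top x_t\le\max_av^\top x_{ta}$ for every $v$. The expected regret in period $t$ is exactly
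$$m_K\,E\big[\|\theta\|-\theta^\top\mu_t/m_K\big]. \tag{6}$$

**Lower bound.** Fix a finitely supported prior on $\Theta$. Let $\mathcal Y_u$ denote the path of $Y$ up to time $u$, for which $Y_u$ is sufficient. The Bayes risk at time $u$ is
$$\varphi(u)=E\|\theta\|-E\big\|E[\theta\mid\mathcal Y_u]\big\|.$$
This function is nonincreasing and takes values in $[0,r]$.

Fix $1\le t<T$, and put $s=(1+\varepsilon)^2t+n_0$. We simulate $t$ periods of the algorithm, starting from the store $Y_s$. In period $i$, proceed as follows.

1. Compute $D_i$ from the simulated history, and add a fresh observation of precision $(1+\varepsilon)D_i$ to the store.
2. Draw a context and let the algorithm choose $x_i$.
3. Split off an observation of precision $x_ix_i^\top$, and use it as $x_iy_i$. Abort if the store is too small.

Until it aborts, the simulation has the law of the real run. By Lemma A.2(b), it aborts with probability at most $3/T$. Let $Z$ be its full record. The vector $\mu_{t+1}/m_K$, replaced by zero after an abort, is a $\mathbb B$-valued function of $Z$. So for every $u\ge s$, the real run satisfies
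$$E[\theta^\top\mu_{t+1}]/m_K\le E\big\|E[\theta\mid\mathcal Y_u,Z]\big\|+3r/T. \tag{7}$$

Put $\delta=\varepsilon t$ and $\mathcal I(u)=I(\theta;Z\mid\mathcal Y_u)$. In the chain rule for $\mathcal I(s+\delta)$, only the fresh observations contribute, since every other step uses a kernel free of $\theta$. Let $\tilde\theta=(Y_{s+\delta}-Y_s)/\delta$. We bound each contribution by the expected Kullback-Leibler divergence from the law of the same observation under $\tilde\theta$. The error $\tilde\theta-\theta\sim\mathcal N(0,I/\delta)$ is independent of $Z$. Lemma A.2(a) gives
$$\mathcal I(s+\delta)\le\frac{1+\varepsilon}2\sum_{i\le t}E\|\tilde\theta-\theta\|^2_{D_i}\le\frac{tb_0}{\delta}=\frac{b_0}\varepsilon.$$

The I-MMSE identity (Guo et al., 2005) states that the information about $\theta$ gained from $Y$ over a time interval is half the integral of the minimum mean squared error over that interval. Apply it with and without conditioning on $Z$. This is valid because the increments of $\beta$ after time $s$ are independent of $(\theta,\mathcal Y_s,Z)$. The chain rule and orthogonality of conditional expectations give
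$$\frac12\int_{s+\delta}^{s+2\delta}E\big\|E[\theta\mid\mathcal Y_u,Z]-E[\theta\mid\mathcal Y_u]\big\|^2du=\mathcal I(s+\delta)-\mathcal I(s+2\delta)\le\frac{b_0}\varepsilon.$$

Hence the integrand is at most $2b_0/(\varepsilon^2t)$ at some $u\le s+2\delta\le(1+5\varepsilon)t+n_0$. By (6) and (7), the Bayes regret in period $t+1$ is at least
$$m_K\Big[\varphi\big((1+5\varepsilon)t+n_0\big)-\varepsilon^{-1}\sqrt{2b_0/t}-3r/T\Big].$$
Summing over $t$ and using the monotonicity of $\varphi$, we obtain
$$\frac{R_{[T]}(\Theta,\{F_I\})}{m_K}\ge\frac1{1+5\varepsilon}\int_0^T\varphi(u)\,du-\frac{2\sqrt{2b_0T}}\varepsilon-r(n_0+4).$$

The estimators $\hat u$ form a convex, weak-* compact subset of $L^\infty$. For each $\theta$, the integrated risk is affine and weak-* continuous in $\hat u$. By the minimax theorem (Fan, 1953), the supremum of $\int_0^T\varphi$ over finitely supported priors is $W_T(\Theta)$.

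**Upper bound.** Fix an estimator $\hat u$, and let $L_\theta(s)\in[0,2r]$ be its risk at time $s$. Draw $U$ uniformly from $[0,1]$, and put
$$s_t=\big((1-\varepsilon)(t-1-U)-n_0\big)_+.$$
The algorithm adds each $x_ty_t$ to an initially empty store. Before period $t$, it splits off an observation of precision $(s_t-s_{t-1})I$ and adds it to a running sum $\tilde Y$. It then draws a unit vector $v_t$ with mean $\hat u(s_t,\tilde Y)$ and pulls the arm maximizing $x_{ta}^\top v_t$. If a split is impossible, it plays arbitrarily from then on.

Compare this with an ideal run, in which fresh observations supply all increments from the first impossible split onward. Given $U$, the sum $\tilde Y$ in period $t$ of the ideal run has the law of $Y_{s_t}$. By (6), the ideal regret is
$$m_K\sum_tE\,L_\theta(s_t)\le\frac{m_K}{1-\varepsilon}\int_0^TL_\theta(s)\,ds+2m_Kr(1+2n_0).$$

It remains to bound the probability that the two runs differ. In the ideal run, $x_t$ is $\zeta v_t$ plus an independent standard normal vector orthogonal to $v_t$, where $\zeta$ is the maximum of $K$ standard normals. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Integration by parts gives
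$$E\zeta^2-1=K(K-1)\int x\,\phi(x)^2\,\Phi(x)^{K-2}\,dx\ge0,$$
where the sign follows because $\Phi$ is increasing. Thus $M_t\succeq I$.

By Lemma A.2(b), with probability at least $1-3/T$ we have $G_{t-1}\succeq s_tI$ for all $t\le T$. On this event every split is possible. The conditional expected regret in any period is at most $2m_Kr$, so the real regret exceeds the ideal regret by at most $6m_Kr$.

Take the supremum over $\theta$ and the infimum over $\hat u$. Rescaling $\varepsilon$ in the two bounds proves the theorem. □

*Proof of Proposition 4.2.* The problem is equivalent to $(r\mathbb B,F_I)$ with $r=d^{-1/2}$. For fixed $\varepsilon$, the additive error in Theorem 4.1 is $o(\sqrt{dT})$. It therefore suffices to show that $W_T(r\mathbb B)\sim c_*\sqrt{dT}$. Define
$$\psi(u)=\frac1{\sqrt u}\int_0^u\Big(1-\sqrt{\frac v{1+v}}\Big)dv.$$
Direct integration gives $\psi(\sinh^2x)=x/\sinh x-e^{-x}$. So $\psi$ attains its maximum $c_*$ at some $u_*>0$.

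For the lower bound, take the prior $\theta=\sqrt{u_*/T}\,g$ with $g\sim\mathcal N(0,I_d)$. At time $s$, the posterior mean has the law of $\sqrt{v/(1+v)}\,\theta$, where $v=su_*/T$. The integrated Bayes risk is therefore $c_*\sqrt T\,E\|g\|\sim c_*\sqrt{dT}$. For any estimator, parameters outside $r\mathbb B$ contribute at most
$$2T\,E\big[\|\theta\|1\{\|\theta\|>r\}\big]\le\frac{2T\,E\|\theta\|^2}r=2u_*d^{3/2}=o(\sqrt{dT}).$$

For the upper bound, take $\hat u=Y_s/\|Y_s\|$ and assume $\theta\ne0$. Rotate so that $Y_s/\sqrt s=Z:=\alpha e_1+g$, where $\alpha=\sqrt s\,\|\theta\|$. Jensen's inequality and Gaussian integration by parts give
$$E\frac{Z_1}{\|Z\|}=E\frac\alpha{\|Z\|}-E\frac{Z_1}{\|Z\|^3}\ge\frac\alpha{\sqrt{\alpha^2+d}}-E\|Z\|^{-2}.$$
A noncentral chi-square variable is a Poisson mixture of central ones. With $N'\sim\mathrm{Poisson}(\alpha^2/2)$ and $d\ge4$, this yields
$$E\|Z\|^{-2}=E\frac1{d-2+2N'}\le\min(1,\alpha^{-2})\le\frac1\alpha.$$
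The risk at time $s$ is thus at most $\|\theta\|\big(1-\alpha/\sqrt{\alpha^2+d}\big)+s^{-1/2}$. Its integral over $[0,T]$ is at most
$$\sqrt{dT}\,\psi\big(T\|\theta\|^2/d\big)+2\sqrt T\le(c_*+o(1))\sqrt{dT},$$
uniformly in $\theta$. □
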